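# Upper Tails of the Number of Cells in Random Delaunay Triangulations, with Exact Rates in Dimensions Three and Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial tests based on proximity catch digraphs are conditional on the Delaunay triangulation of one class of points. Removing the conditioning calls for the distribution of the number and sizes of the cells. We study the upper tail of the number of cells in dimension $d\ge3$.

Let $p=\lceil d/2\rceil$, and let $J_m$ count the Poisson–Delaunay cells, at unit intensity, with circumcenter in a cube of volume $m$. On the logarithmic scale, the probability that $J_m$ exceeds its mean by $t$ is Gaussian for $\sqrt m\ll t\ll(m\log m)^{p/(2p-1)}$. From there up to $t=m^p$ it is $\exp(-\Theta(t^{1/p}\log t))$. Beyond the transition we find the exact rate for $d=3$ and $d=5$. For $d=3$ it is $\sqrt{8t}\,\log t$.

We also consider $m$ independent points in odd dimension, drawn from a bounded density that has bounded support and is bounded below on some ball. Their triangulation reaches a fraction $\theta$ of the largest possible size with probability $m^{-(2(d-1)\theta^{1/p}+o(1))m}$. This holds for all $\theta\in(0,1)$ when $d=3,5$, and for $\theta$ close to 1 in every odd dimension. The main tool is a deterministic theorem which finds very thin clusters in sufficiently generic point sets with large triangulations.

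## 1 Introduction

Catch digraphs were introduced by Priebe et al. (2001), and Ceyhan et al. (2006) used the proportional-edge family to test for segregation and association. Ceyhan (2009) studied the AND- and OR-underlying graphs of this family and extended them to higher dimensions. In that approach the points of one class are triangulated, and the points of the other class are joined within each Delaunay cell. The tests are conditional on the triangulation. As Ceyhan (2009) points out, unconditional tests need the joint law of the number and sizes of the cells, which is not available.

In this article we treat the number of cells. In the plane, Euler's formula ties it to the number of points. In dimension $d\ge3$, however, $k$ points may span on the order of $k^{\lceil d/2\rceil}$ cells. A vanishing fraction of the sample can then double the size of the triangulation. Our aim is to find how likely this is, and where it makes the normal approximation fail.

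The typical behavior is well understood. The mean is linear (Dwyer (1991), Okabe et al. (2000), Edelsbrunner et al. (2017)). Heinrich (1994) proved asymptotic normality, and Heinrich and Muche (2008) computed the limiting variance. Bonnet and Chenavier (2020) studied the largest vertex degree.

Much less is known about the tails. Vu (2005) gave concentration bounds for random polytopes. Eichelsbacher et al. (2015) obtained moderate deviation bounds for stabilizing functionals in a restricted range, and suggested that Gaussian behavior may break down further out. Exact upper tail rates are known for the Gilbert graph (Chatterjee and Harel (2020)) and for power-weighted edge lengths of nearest neighbor graphs (Hirsch and Willhalm (2022)). The latter authors explain that Delaunay triangulations violate their hypotheses. On the deterministic side, Erickson (2003, 2005) bounded the size of a three-dimensional triangulation in terms of the spread of the points.

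To our knowledge, even the order of the logarithm of the upper tail has not been determined before for any $d\ge3$. The two regimes we find resemble those of Nagaev (1969) for independent sums with stretched exponential tails. The exact rates come from a geometric problem, namely how precisely points must be placed in order to span so many cells.

We fix notation in Section 2 and state the tail theorems in Section 3. We present the geometric theorem and its probabilistic consequence in Section 4, and give conclusions in Section 5. The longer proofs are in the Appendix.

## 2 The Number of Delaunay Cells

### 2.1 Preliminaries

Throughout, $d\ge3$ is fixed, and
$$p=\lceil d/2\rceil,\qquad \kappa=2(d-1).$$
We write $|E|$ for volume or cardinality. The letters $c,C$ denote positive constants that may change from line to line.

A *Delaunay cell* of a point set in general position is a simplex spanned by $d+1$ of the points whose open circumball contains none of them. A *$p$-set* of the triangulation is a set of $p$ vertices of one cell. Cells and $p$-sets stay Delaunay when other points are deleted.

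**Lemma 2.1.** *A set of $n$ points in general position has $O(n^p)$ Delaunay cells. If $d$ is odd, any $N$ of these cells contain at least $N-O(n^{p-1})$ distinct $p$-sets.*

**Proof:** This is the standard argument for the upper bound theorem (Seidel (1995), Ziegler (1995, Chapter 8)). Under $z\mapsto(z,|z|^2)$ the cells become facets of a simplicial $(d+1)$-polytope. In a line shelling, each facet $F$ has a minimal new face $R(F)$. In the reversed shelling, its minimal new face is $F\setminus R(F)$. Hence both maps are injective.

One of these two faces has at most $p$ vertices. If $d+1=2p$, then either $|R(F)|=p$ or one of them has fewer than $p$ vertices. $\blacksquare$

### 2.2 Relation to the Underlying Graphs

Let $J(\mathcal Y_m)$ be the number of Delaunay cells of a finite set $\mathcal Y_m$. Place uniform points of a second class in its convex hull, and form the proportional-edge digraph with parameter $r>(d+1)/d$.

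A point near the centroid of a cell has the whole cell as its proximity region, and no arc joins different cells. So, as the second sample grows, both the number of components and the domination number of the OR-underlying graph eventually equal $J(\mathcal Y_m)$. The law of $J(\mathcal Y_m)$ is therefore the unconditional limiting null law of these statistics.

## 3 Upper Tails under the Null Pattern

### 3.1 Poisson Patterns

Let $\mathcal Y$ be a Poisson process of unit intensity on $\mathbb R^d$. Let $J_m$ be the number of its Delaunay cells with circumcenter in $W_m=[0,m^{1/d}]^d$. Equivalently, $J_m$ is the number of Voronoi vertices in $W_m$. Put
$$\sigma_m^2=\operatorname{Var}J_m,\qquad I_m(t)=-\log P(J_m-\mathbf EJ_m\ge t),\qquad t_m^*=(m\log m)^{p/(2p-1)}.$$
Below, $t$ depends on $m$, and $m\to\infty$.

**Theorem 3.1. Gaussian Range and Speed:** *For every $d\ge3$ we have $\sigma_m^2\asymp m$, and the following hold.*

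*(i) If $\sqrt m\ll t\ll t_m^*$, then $I_m(t)\sim t^2/(2\sigma_m^2)$.*

*(ii) If $c\,t_m^*\le t\le m^p$ for a fixed $c>0$, then $I_m(t)\asymp t^{1/p}\log t$.*

In particular, the Gaussian formula fails when $t_m^*\ll t\le m^p$.

**Theorem 3.2. Exact Rates:** *Let $t_m^*\ll t\le m^p$. Then*
$$I_m(t)\sim\sqrt{8t}\,\log t\quad\text{for }d=3,\qquad\qquad I_m(t)\sim\tfrac83\,(6t)^{1/3}\log t\quad\text{for }d=5.$$

For example, for $d=3$ and fixed $\delta>0$,
$$P(J_m\ge\mathbf EJ_m+\delta m)=\exp\bigl(-(1+o(1))\sqrt{8\delta m}\,\log m\bigr).$$

### 3.2 Samples of Fixed Size

For odd $d$, the largest possible value of $J(\mathcal Y_m)$ is $(1+o(1))m^p/p!$, by Lemma 2.1 and Appendix 2. The chance of reaching a given fraction of it has an exponent that does not depend on the density.

**Theorem 3.3. Distribution-Free Exponent:** *Let $d$ be odd. Let $\mathcal Y_m$ consist of $m$ independent points from a bounded density that has bounded support and is bounded below by a positive constant on some ball. There is $\theta_d<1$, with $\theta_3=\theta_5=0$, such that for $\theta_d<\theta<1$,*
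$$P\bigl(J(\mathcal Y_m)\ge\theta\,m^p/p!\bigr)=m^{-(\kappa\,\theta^{1/p}+o(1))\,m}.$$

The three theorems are proved in Appendix 4.

**Remark 3.4.** The exact rates equal, asymptotically, $\kappa k\log k$, where $k^p/p!$ is the required number of extra cells. This is the cost of placing $k$ points within relative distance about $k^{-2}$ of a curve. The main task is to exclude cheaper arrangements, including those in which some points are placed loosely and others very precisely. $\square$

## 4 Triangulations with Many Cells

In this section $d=2p-1$, so that $\kappa=4(p-1)$.

### 4.1 Thin Clusters

Write $\tilde z=(1,z,|z|^2)\in\mathbb R^{d+2}$. For points $\mathbf u=(u_1,\dots,u_{d+2})$ with independent lifts, put
$$\Pi(\mathbf u)=\Bigl\{z:\ \tilde z=\sum_a\beta_a\tilde u_a\ \text{ with all }|\beta_a|\le2\Bigr\}.$$
For a set $U$ of at least $d+2$ points in general position, let $v(U)$ be the least volume of a set $\Pi(\mathbf u)\supset U$ with $\mathbf u\subset U$. Such a set exists by Cramer's rule: choose $\mathbf u$ to maximize $|\det(\tilde u_a)|$.

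Call a set of at most $n$ points *$D$-generic* if its diameter is at most $n^D$, and all determinants $\det(1,z_a)_{a\le d+1}$ and $\det(\tilde z_a)_{a\le d+2}$ of distinct points have absolute value at least $n^{-D}$. For subsets of such a set, $v(U)\ge n^{-D'}$ with $D'=D'(d,D)$, since $\Pi(\mathbf u)$ contains a ball of polynomially small radius around $u_1$.

Let $\Gamma$ be the set of $(c_1,\dots,c_p)$ for which, after a permutation, there are numbers $0=s_1\le\dots\le s_p$ with
$$c_i\ge4(p-1)+2\sum_{j=1}^p(s_i-s_j)+\max_{j\ne i}s_j\qquad(i\le p),\tag{1}$$
$$c_i\ge4q-2+2\sum_{j=1}^q(s_i-s_j)+s_i\qquad(i\le q<p).\tag{2}$$

**Theorem 4.1. Clustering:** *Fix $D,\varepsilon,\eta>0$ and an integer $g\ge d+2$, and let $n$ be large. Let $Z$ be a $D$-generic set of at most $n$ points, and let $A_1,\dots,A_p\subset Z$. Suppose that at least $\varepsilon n^p$ tuples in $A_1\times\dots\times A_p$ are Delaunay $p$-sets of $Z$ of diameter at most $R$. Then there are $(c_1,\dots,c_p)\in\Gamma$ and sets $U_i\subset A_i$ of $g$ points each with*
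$$v(U_i)\le R^d\,n^{-1-c_i+\eta}.$$

The proof is in Appendix 1.

### 4.2 An Extremal Inequality

**Lemma 4.2.** *Let $\mathcal H$ be a $p$-uniform hypergraph on $n$ vertices, with nonnegative vertex weights of total $\Sigma$. Suppose that the weights on each edge form a member of $\Gamma$, and that $|\mathcal H|\ge\theta n^p/p!$ with $\theta_d<\theta<1$. Then $\Sigma\ge\kappa\theta^{1/p}n-O(1)$. Here $\theta_d<1$ depends only on $d$, and $\theta_3=\theta_5=0$.*

**Proof:** *The case $p=2$.* With $s=s_2$, we have $c_1\ge\max(4-s,2)$ and $c_2\ge4+2s$. Hence $c_1c_2\ge16$. Summing over ordered edges gives $16\cdot2|\mathcal H|\le\Sigma^2$.

*The case $p=3$.* With $s=s_2\le s'=s_3$, we have
$$c_1\ge\max(8-2s-s',\,6-2s,\,2),\qquad c_2\ge\max(8+4s-s',\,6+3s),\qquad c_3\ge8+4s'-s.$$
A product of positive affine functions is log-concave, so its minimum on a polygon is attained at a vertex. This gives three cases.

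- If $s\le1$ and $s'\le2$, use the first bound for each $c_i$. At $(0,0),(1,1),(1,2),(0,2)$ the product is $512,605,600,576$.
- If $s\le1$ and $s'\ge2$, then $c_1c_2c_3\ge(6-2s)(6+3s)(16-s)\ge540$.
- If $s>1$, then $c_2,c_3>9$ and $c_1c_2c_3\ge\max(6-2s,2)(6+3s)(8+3s)\ge336$.

Call weights below 6 *light* and weights above 9 *heavy*, and let their totals be $L$ and $H$. No edge has two light vertices. An edge with product below 512 has one light and two heavy vertices, and has product at least 336. Three heavy vertices have product at least 729.

Comparing with the expansion of $\Sigma^3$ over ordered triples, we get
$$512\cdot6|\mathcal H|\le\Sigma^3+3\Bigl(\frac{512}{336}-1\Bigr)LH^2-3L^2H-\Bigl(1-\frac{512}{729}\Bigr)H^3.$$
The right side is at most $\Sigma^3$, because $(11/7)^2<12\cdot217/729$.

*General $p$.* Summing (1) over $i$ shows that every edge has weight at least $p\kappa$. We use the following theorem of Frankl (2017). There is $\varepsilon_p>0$ such that, if $h>p+1$ and $ph\le n<(p+\varepsilon_p)h$, then every $p$-uniform hypergraph on $n$ vertices with more than $\binom{ph-1}{p}$ edges has $h$ disjoint edges.

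Take $h=\lfloor\theta^{1/p}n/p\rfloor$. The theorem applies for large $n$ if $\theta>(p/(p+\varepsilon_p))^p$, and it gives $\Sigma\ge p\kappa h$. $\blacksquare$

### 4.3 The Probability of a Dense Triangulation

**Theorem 4.3.** *Fix $M$, $C$ and $\theta\in(\theta_d,1)$. For each $n$, let $\mathcal Y$ be a point process such that the expected number of $j$-tuples of distinct points in any Borel set $E\subset(\mathbb R^d)^j$ is at most $M^j|E|$, for all $j$. Let $\Lambda$ be a cube with $|\Lambda|\le n^C$, and let $R^d\le n^{1+o(1)}$. The probability that some $Z\subset\mathcal Y\cap\Lambda$ with $|Z|\le n$ has at least $\theta n^p/p!$ Delaunay $p$-sets of diameter at most $R$ is at most $n^{-(\kappa\theta^{1/p}-o(1))n}$.*

**Proof:** Fix a small $\eta>0$ and a large $g$.

*Genericity.* Call a $(d+2)$-tuple *bad* if it violates one of the determinant bounds for $D$-genericity. By the sublevel set estimate for a fixed nonzero polynomial, the bad tuples in $\Lambda^{d+2}$ have volume at most $n^{C'-D/C'}$. So for large $D$, the probability that $\mathcal Y\cap\Lambda$ contains $\eta n$ disjoint bad tuples is at most $n^{-\kappa n}$.

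Outside this event, delete from $Z$ a maximal disjoint family of bad tuples. The remaining set is $D$-generic, and only $O(\eta n^p)$ of the $p$-sets are lost.

*Weights.* Repeatedly remove from the remaining points a group $U$ of $g$ points with least $v(U)$. Discard the fewer than $g$ points left over. Label each point of $U$ with the least nonnegative multiple $a$ of $\eta$ for which $v(U)\ge n^{-a}$. There are boundedly many labels.

Every $g$-set of points labeled $a$ has $v\ge n^{-a}$, since all these points were available when the first group with that label was chosen. Give each such point the weight $a+2\eta$.

Suppose $p$ label classes, not necessarily distinct, carry a fixed positive multiple of $n^p$ of our $p$-sets. By Theorem 4.1, their weights form a member of $\Gamma$ when $n$ is large. So after discarding $o(n^p)$ further $p$-sets, Lemma 4.2 applies. The labels of all the points therefore sum to at least $(\kappa\theta^{1/p}-O(\eta))n$.

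*Counting.* A group with label $a>0$ has $v(U)<n^{-(a-\eta)}$. List its $d+2$ defining points first. The set of such $g$-tuples in $\Lambda^g$ has volume at most
$$|\Lambda|^{d+2}\,n^{-(a-\eta)(g-d-2)}.$$
There are at most $n/g$ groups and $e^{O(n)}$ sequences of labels. Hence the expected number of families of disjoint groups with the required label sum is at most
$$e^{O(n)}\;n^{C(d+2)n/g}\;n^{-(1-(d+2)/g)(\kappa\theta^{1/p}-O(\eta))n}.$$
Let $n\to\infty$, then $g\to\infty$, and then $\eta\to0$. $\blacksquare$

## 5 Discussion and Conclusions

For Poisson patterns in every dimension $d\ge3$, we have found how far the Gaussian approximation to the upper tail of the cell count extends on the logarithmic scale. Beyond that range it greatly understates the tail. In dimension three the change occurs at deviations of order $(m\log m)^{2/3}$. For $d=3$ and $d=5$, placing points near a curve is an optimal way to produce a larger excess, to leading order in the exponent.

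We have not determined the constant in Theorem 3.1(ii) for even $d$, for odd $d\ge7$, or when $t\asymp t_m^*$. For finite samples, Theorem 3.3 covers only deviations of order $m^p$, and the boundary of the support may matter for smaller ones. The joint tails of the number and the sizes of the cells also remain open.

# APPENDIX

## Appendix 1: Proof of Theorem 4.1

We begin with two volume estimates. Give the space of functions $a|z|^2+b\cdot z$ the norm $(a^2+|b|^2)^{1/2}$.

**Lemma A.1.**

*(i) Let $\psi_1,\dots,\psi_l$ be orthonormal in this space, with $l\le d-1$. The image under $(\psi_1,\dots,\psi_l)$ of Lebesgue measure on a fixed ball about the origin has a density bounded in terms of $d$ and the radius.*

*(ii) Let $K\subset\mathbb R^{d+1}$ be a convex body, symmetric about the origin, whose largest last coordinate is $h$. Then $|\{z:(z,|z|^2)\in K\}|\le C|K|/h$.*

**Proof:** (i) After orthogonal changes of basis and of coordinates, $\psi_j=z_j$ for $j<l$, and $\psi_l=a|z|^2+b\cdot z$ with $b$ orthogonal to those coordinate axes. At least two coordinates remain. Slice them into two-dimensional planes parallel to $b$.

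In each plane, the preimage under $\psi_l$ of an interval of length $\delta$ has area at most $\pi\delta/|a|$. If $|a|$ is small, the derivative along $b$ is at least $1/2$ on the ball, so the area inside the ball is again $O(\delta)$.

(ii) Let $K_0$ be the section of $K$ at height zero, so that $|K_0|\le C|K|/h$. Choose $b$ with $(hb,h)\in K$. If $(z,|z|^2)\in K$, then $\Phi(z):=z-|z|^2b\in2K_0$.

Solving a quadratic equation shows that a point $y$ has at most two preimages under $\Phi$. At each of them the absolute Jacobian is $\sqrt{P(y)}$, where
$$P(y)=(1-2b\cdot y)^2-4|b|^2|y|^2 .$$
The function $P$ is concave and $P(0)=1$. On a ray where $P$ first vanishes at distance $r_0$, we have $P\ge1-r/r_0$ up to $r_0$, and $P\le0$ afterwards. On a ray where it never vanishes, $P\ge1$. Integrating along rays gives $|\Phi^{-1}(2K_0)|\le4d\,|2K_0|$. $\blacksquare$

For the rest of this appendix, $a\lesssim b$ means that $a\le n^{C\eta}b$ for large $n$, with $C$ depending only on $d$. We write $a\approx b$ if this holds in both directions. It suffices to prove the theorem with $C\eta$ in place of $\eta$.

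Let $\mathcal V=\operatorname{span}\{1,z_1,\dots,z_d,|z|^2\}$, which has dimension $d+2=2p+1$. Let $G$ be the given set of tuples. For $f\in G$, choose a Delaunay cell of $Z$ containing $f$, with circumcenter $o$ and circumradius $r$. Put
$$S_f(z)=|z-o|^2-r^2 .$$
Then $S_f\in\mathcal V$ is nonnegative on $Z$ and vanishes at exactly $d+1$ points of $Z$, including those of $f$. Its other values on $Z$ are ratios of the determinants in the definition of genericity. They therefore lie between $n^{-D'}$ and $n^{D'}$, for some $D'=D'(d,D)$.

### Step 1: Regular grids

A *grid of order $N$* is an array of points $x_{j,a}\in A_j$, for $j\le p$ and $a\le N$, with two properties:

- every transversal $f=(x_{1,a_1},\dots,x_{p,a_p})$ belongs to $G$;
- $S_f(x_{j,a})>0$ whenever $a\ne a_j$.

We call $j$ the *class* of $x_{j,a}$. By $p$ applications of Hölder's inequality, at least $\varepsilon^{N^p}n^{pN}$ arrays have the first property. Only $O(n^{pN-1})$ of them fail the second.

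Color each subgrid of order two by the list of the numbers $\lfloor\eta^{-1}\log_nS_f(x)\rfloor$, for its transversals $f$ and its points $x\notin f$. There are boundedly many colors. By the product Ramsey theorem (Graham et al. (1990)), for a large fixed $N$ every grid has a subgrid of order $d+5$ on which the coloring is constant. Drop the last point of each class. In what remains, $S_f(x_{j,a})\approx H_j^+$ for $a>a_j$, and $S_f(x_{j,a})\approx H_j^-$ for $a<a_j$, for certain numbers $H_j^\pm$.

We claim that $H_j^+\approx H_j^-$. Vary only the $j$-th entry of $f$, and form the matrix $(S_f(x_{j,a}))$ with rows $a_j=1,\dots,d+3$ and columns $a=2,\dots,d+4$. It is singular, since $\dim\mathcal V=d+2$. Its diagonal entries are $\approx H_j^+$, and every other term of its determinant contains an entry $\lesssim H_j^-$. So $H_j^-\le H_j^+$ implies $H_j^+\lesssim H_j^-$. The opposite case follows by reversing the order.

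Call a grid of order $d+4$ *regular* for $(H_1,\dots,H_p)$ if
$$S_f(x_{j,a})\approx H_j\qquad\text{whenever }a\ne a_j.\tag{3}$$
The $H_j$ can be taken from a set of bounded size. So one choice of them admits at least $cn^{p(d+4)}$ regular grids. Fix this choice.

Renumber the classes so that $H_1\ge\dots\ge H_p$, and put $s_j=\log_n(H_1/H_j)$. Rescale space so that $R=1$; this multiplies all the $H_j$ by a common factor. Any two points of a grid are now within distance 2.

### Step 2: A rank estimate

Take a regular grid and a nonempty set $J$ of classes. Choose three points in each class of $J$, and one point in each other class. Let $M$ be the matrix with entries $S_f(y)/H_{j(y)}$. Here $f$ runs over the transversals of the chosen points, $y$ runs over the $3|J|$ chosen points in the classes of $J$, and $j(y)$ is the class of $y$. We claim that
$$M\text{ has at least }2|J|+1\text{ singular values that are }\gtrsim1.\tag{4}$$

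The argument is a quantitative form of the one behind the van Kampen–Flores theorem (see Matoušek (2003)). It suffices to find, in any $|J|$-dimensional subspace of $\mathbb R^{3|J|}$, a unit vector $\beta$ with $|M\beta|\gtrsim1$.

The median of the three coordinates in a class is a continuous odd function of $\beta$. By the Borsuk–Ulam theorem, we can make it vanish in all classes of $J$ but one. After a change of sign, it is nonnegative in that class too.

Let $\beta^+$ and $\beta^-$ be the largest positive and negative parts of the coordinates. If $f$ selects the smallest coordinate in each class of $J$, all unselected coordinates are nonnegative. So (3) gives $(M\beta)_f\gtrsim\beta^+$. If $f'$ avoids the most negative coordinate, then
$$(M\beta)_{f'}\le-n^{-C\eta}\beta^-+n^{C\eta}\beta^+ .$$
Together these give $|M\beta|\gtrsim\max(\beta^+,\beta^-)$, which proves (4).

### Step 3: Finding a cluster

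Fix a class $i$. In every regular grid, some point of class $i$ lies in $\Pi(\mathbf u)$ for $d+2$ other points $\mathbf u$ of that class. By averaging, we can fix $\mathbf u$ and all the other points of a grid except one of class $i$, so that at least $cn$ points $x\in\Pi(\mathbf u)$ complete them to a regular grid. Call the fixed points *anchors*, and let $A\subset A_i$ be the set of these $x$.

Define a Euclidean norm on $\mathcal V$ by
$$\|S\|^2=\sum_{y\text{ anchor}}\bigl(S(y)/H_{j(y)}\bigr)^2 .$$
For every transversal $f$ of these grids, $\|S_f\|\lesssim1$. Since $A\subset\Pi(\mathbf u)$, we also have
$$|S(x)|\lesssim H_i\|S\|\qquad(S\in\mathcal V,\ x\in A).\tag{5}$$

For each $x\in A$, apply (4) with $J$ consisting of all classes other than $i$, and with transversals through $x$. By the Cauchy–Binet formula, there is a $d\times d$ submatrix $M_x$ with $|\det M_x|\gtrsim1$. Its entries are $\lesssim1$, and hence so are those of its inverse.

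By the pigeonhole principle we may shrink $A$, keeping $|A|\gtrsim n$, so that two things hold:

- every $M_x$ has the same set $Y$ of $d$ anchors as its columns;
- for a fixed $x_0\in A$, all entries of $M_{x_0}M_x^{-1}-\mathrm{Id}$ are at most $1/(4p)$ in absolute value.

Let $\Theta$ be the $d\times d$ matrix with 2 on the diagonal and 1 elsewhere. The entries of $\Theta M_{x_0}M_x^{-1}$ lie in $[1/2,5/2]$. Use its rows as coefficients to combine the functions $S_f$ that index the rows of $M_x$. This gives $S_x^1,\dots,S_x^d\in\mathcal V$ with
$$S_x^a\ge0\text{ on }Z,\qquad S_x^a(x)=0,\qquad\|S_x^a\|\lesssim1,\qquad S_x^a(y)/H_{j(y)}=(\Theta M_{x_0})_{a,y}\quad(y\in Y).$$
In particular, the values of $S_x^a$ on $Y$ do not depend on $x$.

The functions in $\mathcal V$ that vanish on $Y$ form a plane. Let $\varphi,\psi$ be a $\|\cdot\|$-orthonormal basis of it. Then
$$S_x^a=S_{x_0}^a-\lambda_x^a\varphi-\mu_x^a\psi,\qquad|\lambda_x^a|\lesssim1 .$$
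By genericity, $\varphi$ and $\psi$ do not both vanish at any $x\in A$. After a signed permutation of the basis, and keeping a quarter of $A$, we may assume that $\psi(x)>0$ and $|\varphi(x)|\le\psi(x)$ on $A$. The ratios $\xi_x=\varphi(x)/\psi(x)$ are distinct, again by genericity.

For $x,u\in A$, the relations $S_x^a(x)=S_u^a(u)=0$ give
$$\frac{S_x^a(u)}{\psi(u)}+\frac{S_u^a(x)}{\psi(x)}=(\lambda_u^a-\lambda_x^a)(\xi_u-\xi_x).\tag{6}$$
Both terms on the left are nonnegative. So every $\lambda^a$ is nondecreasing in $\xi$.

Order $A$ by $\xi$ and cut it into blocks of $g$ consecutive points. The total increments of $\xi,\lambda^1,\dots,\lambda^d$ are $\lesssim1$. Hence on some block $U$ they all vary by $\lesssim1/n$. Fix $x\in U$, and put $\varphi_x=\varphi-\xi_x\psi$. By (5) and (6),
$$0\le S_x^a(u)\lesssim H_in^{-2},\qquad|\varphi_x(u)|\lesssim H_in^{-1}\qquad(u\in U).\tag{7}$$

Let $\Pi$ be the set that attains $v(U)$. By its definition, the bounds (7) hold in absolute value on all of $\Pi$. Also, $\Pi$ lies within a bounded distance of $x$.

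### Step 4: Comparing two norms

Let $\mathcal W=\{S\in\mathcal V:S(x)=0\}$, which has dimension $2p$. The functions $S_x^1,\dots,S_x^d,\varphi_x$ form a basis of $\mathcal W$. The coefficients of any $S$ in this basis are $\lesssim\|S\|$. This follows for the first $d$ coefficients by evaluating on $Y$, and then for the last because $\|\varphi_x\|\ge1$.

Let $\mathbb B$ be the unit ball of the dual of $(\mathcal W,\|\cdot\|)$, and let $w$ be a unit dual vector that annihilates all the $S_x^a$. By (7), evaluation at any point of $\Pi$ belongs to
$$K=\gamma\,\bigl(\mathbb B+n[-w,w]\bigr),\qquad\text{for some }\gamma\approx H_in^{-2}.$$

The space $\mathcal W$ has a second norm, that of Lemma A.1 with the origin at $x$. Denote it by $|\cdot|$. Let $\tau_1\ge\dots\ge\tau_{2p}$ be the singular values of the identity map from $(\mathcal W,\|\cdot\|)$ to $(\mathcal W,|\cdot|)$. Let $\delta_j\le2$ be the largest distance from $x$ to an anchor of class $j$. Then $|S(y)|\le C\delta_j|S|$ for these anchors.

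Let $J$ be a set of classes with $i\notin J$. Apply (4) with transversals through $x$. The top left singular vectors give a subspace of $\mathcal W$, of dimension $2|J|+1$, on which
$$\max_{y:\ j(y)\in J}|S(y)|/H_{j(y)}\gtrsim\|S\| .$$
If $i\in J$, apply (4) to anchors instead. We get such a subspace of $\mathcal V$, and its intersection with $\mathcal W$ has dimension at least $2|J|$. By the min–max principle,
$$\tau_{2|J|+1}\gtrsim\min_{j\in J}\frac{H_j}{\delta_j}\quad(i\notin J),\qquad\qquad\tau_{2|J|}\gtrsim\min_{j\in J}\frac{H_j}{\delta_j}\quad(i\in J).\tag{8}$$

Apply (8) to the sets $J=\{1,\dots,l\}$ with $l\le q$, and use $\delta_j\le2$. For $q\ge i$ this gives
$$\tau_1\cdots\tau_{2q}\gtrsim\frac{H_1}{H_i}\prod_{j\le q}H_j^2.\tag{9}$$

Next order the classes by decreasing $h_j=H_j/\delta_j$, and apply (8) to the initial segments in that order. This gives $\tau_1\cdots\tau_{2p}\gtrsim(\max_jh_j)\,h_i\prod_{j\ne i}h_j^2$. Hence, for every $l\ne i$,
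$$\tau_1\cdots\tau_{2p}\gtrsim\delta_l^{-2}\,\frac{H_1}{H_i}\prod_{j\le p}H_j^2.\tag{10}$$

### Step 5: The volume of the cluster

Let $i\le q<p$, so that $2q\le d-1$. Restrict the functionals in $K$ to the span of the top $2q$ singular directions. The resulting body has volume at most $Cn\gamma^{2q}/(\tau_1\cdots\tau_{2q})$, measured in the dual of $|\cdot|$. By Lemma A.1(i) and (9),
$$v(U)\lesssim n^{1-4q}\,\frac{H_i^{2q+1}}{H_1\prod_{j\le q}H_j^2}.$$
The right side is $n^{-1-c}$, where $c$ is the right side of (2).

Finally, identify the dual of $(\mathcal W,|\cdot|)$ with $\mathbb R^{d+1}$, so that evaluation at $z$ is $(z-x,|z-x|^2)$. Then $|K|\le Cn\gamma^{2p}/(\tau_1\cdots\tau_{2p})$. The last coordinate is the pairing with the function $S_*(z)=|z-x|^2$. So the height of $K$ is at least
$$\gamma\|S_*\|\ge\gamma\,\delta_l^2/H_l .$$
In Lemma A.1(ii), this factor $\delta_l^2$ cancels the one in (10). We obtain
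$$v(U)\lesssim n^{3-4p}\,\frac{H_i^{2p}H_l}{H_1\prod_{j\le p}H_j^2}.$$
Choose $l\ne i$ with the largest $s_l$. The right side is then $n^{-1-c}$, where $c$ is the right side of (1).

The numbers $s_j$ were fixed before $i$ was chosen. Take $U_i=U$, and let $c_i$ be the largest of the right sides of (1) and (2) for this $i$. $\blacksquare$

## Appendix 2: A Stable Configuration with Many Cells

**Lemma A.2.** *Let $d\ge3$ and $\varepsilon>0$. There is a cube $Q$ such that, for large $k$, there are disjoint sets $E_1,\dots,E_k\subset Q$, each of volume $k^{-1-\kappa-o(1)}$, with the following property. Any points $y_i\in E_i$ span at least $(1-\varepsilon)k^p/p!$ Delaunay cells whose circumballs lie in $Q$.*

**Proof:** We use the classical moment curve $\gamma(s)=(s,s^2,\dots,s^d)$. Put $\omega=1/(k^2\log k)$. Let $E_i$ consist of the points $y$ whose first coordinate $s$ lies in $[1+(i-1)/k,\ 1+(i-\frac12)/k]$ and which satisfy $|y-\gamma(s)|\le\omega$. Its volume is of order $\omega^{d-1}/k$. Let $s_i$ be the first coordinate of $y_i$.

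Consider the index sets made of $p$ consecutive pairs $\{i,i+1\}$, together with the index 1 when $d$ is even. Require the pairs to be at least $\varepsilon'k$ apart from each other and from 1. For small $\varepsilon'$ there are at least $(1-\varepsilon)k^p/p!$ such sets. Fix one, and call it $F$.

Let $P(z)=|z|^2+(\text{affine function})$ vanish at $\gamma(s_a)$ for $a\in F$. By Newton's interpolation formula, its coefficients are bounded, and
$$P(\gamma(s))=h(s)\prod_{a\in F}(s-s_a).$$
Here $h$ is a divided difference of order $d+1$ of $\sum_{l\le d}s^{2l}$, so $h\ge1$ on $[1,2]$. For $j\notin F$, let $\Delta=\min_{a\in F}|s_j-s_a|\ge1/(2k)$. Since the indices come in consecutive pairs, $P(\gamma(s_j))\ge c\Delta^2$.

The sphere through the points $y_a$, $a\in F$, is the zero set of $P+\ell$, where $\ell$ is affine and $\ell(y_a)=O(\omega)$. Consider the $p$ vectors $k(y_{i+1}-y_i)$ given by the pairs. Add the differences joining one pair to each other pair, and to $y_1$ if $d$ is even. These $d$ vectors are uniformly linearly independent, by uniqueness of Hermite interpolation and compactness. Hence $|\nabla\ell|=O(k\omega)$, and
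$$(P+\ell)(y_j)\ge c\Delta^2-C\omega-Ck\omega\Delta>0 .$$
So the circumball is empty. It lies in a fixed cube because the coefficients of $P+\ell$ are bounded. $\blacksquare$

## Appendix 3: Tame and Wild Cells

Let $d\ge3$ be arbitrary. Put $B=m^{1/(10p)}$ and $\rho=m^a$, where $a>0$ is so small that $\rho^{(d+1)^2}=o(B)$. Tile space by cubes of side $\rho$. Call a tile *crowded* if it contains more than $\rho^{d+1}$ points of $\mathcal Y$.

A cell counted by $J_m$ is *tame* if its circumradius is at most $\rho$, and none of the $3^d$ tiles around its circumcenter is crowded. Otherwise it is *wild*. Let $J'$ be the number of tame cells, and let $Z$ be the set of vertices of wild cells.

### The tame cells

Consider the number of cells with circumcenter in a given unit cube and circumradius in $[j,j+1)$. It depends only on the points within distance $j+1$ of the cube. It vanishes outside an event of probability $Ce^{-cj^d}$, and is bounded by a power of a Poisson count. Summing over $j$ with Minkowski's inequality gives $\sigma_m^2=O(m)$ and $\mathbf EJ_m^4=O(m^4)$.

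Since $P(J_m\ne J')\le m^Ce^{-c\rho^d}$, it follows that
$$\mathbf E(J_m-J')^2\to0 .$$
These estimates hold uniformly for intensities in $[1,2]$.

By scaling, $\mathbf EJ_m$ is proportional to the intensity. Raising the intensity to $1+m^{-1/2}$ therefore raises $\mathbf EJ'$ by at least $c\sqrt m$. The variable $J'$ depends on a region of volume $O(m)$, on which the two laws have bounded $\chi^2$-divergence. The Cauchy–Schwarz inequality gives $\operatorname{Var}J'\ge cm$. Hence $\operatorname{Var}J'\sim\sigma_m^2\asymp m$.

Grouped by tile, $J'$ is a sum of $O(m)$ variables bounded by $B$, with a dependency graph of bounded degree. For a sum of $N$ variables bounded by $B$, with a dependency graph of maximal degree $\Delta$, the $j$-th cumulant has absolute value at most $2^{j-1}j^{j-2}N(\Delta+1)^{j-1}B^j$ (Féray et al. (2016, Chapter 9)). Thus, for $|\lambda|\le c/B$,
$$\log\mathbf Ee^{\lambda(J'-\mathbf EJ')}=\tfrac12\lambda^2\operatorname{Var}J'+O(mB^3|\lambda|^3).$$

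Note that $B^3\le m^{3/20}$. The Gärtner–Ellis theorem gives
$$-\log P(J'-\mathbf EJ'\ge t)\sim t^2/(2\sigma_m^2)\qquad(\sqrt m\ll t\le m^{3/4}).\tag{11}$$
Chernoff's bound with $\lambda=c\min(t/m,m^{-1/4})$ gives, for all $t>0$,
$$P(J'-\mathbf EJ'\ge t)\le\exp\bigl(-c\min(t^2/m,\ t^{2/3})\bigr).\tag{12}$$

### The wild cells

**Lemma A.3.** *For large $m$ and $B\le w\le m^{3/2}$, we have $P(|Z|\ge w)\le m^{-cw}$.*

**Proof:** Except with probability $e^{-cm^d}$, all circumballs of counted cells lie in $\Lambda=[-2m,2m]^d$. We treat the two causes of wildness separately. We use the fact that a set of volume $V$ contains at least $w$ points with probability at most $(eV/w)^w$.

*Crowded tiles.* A wild cell of radius at most $\rho$ has its vertices in the $5^d$ tiles around a crowded tile. If there are $w/2$ such vertices, the crowded tiles meeting $\Lambda$ contain at least $w'=cw$ points. Some family of at most $\lceil w'/\rho^{d+1}\rceil$ tiles then contains $w'$ points. There are $e^{o(w)}$ such families, each of volume at most $2w'/\rho$. So the probability is at most $e^{o(w)}(2e/\rho)^{w'}\le m^{-cw}$.

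*Large circumballs.* Put $h=\sqrt\rho$ and $\rho_\pm=\rho\pm h\sqrt d$. Let $F$ be the set of points of $h\mathbb Z^d\cap\Lambda$ at distance at least $\rho_-$ from $\mathcal Y$. Let $F_r$ be its open $r$-neighborhood.

A vertex of a cell with radius larger than $\rho$ lies on the boundary of an empty ball of radius $\rho$. The lattice point nearest to the center of that ball belongs to $F$. So the vertex lies in $F_{\rho_+}\setminus F_{\rho_-}$.

Each Voronoi region of $F$ is star-shaped about its site. This gives the classical inequality $|F_{\rho_+}|\le(\rho_+/\rho_-)^d|F_{\rho_-}|$. Consequently,
$$|F_{\rho_+}\setminus F_{\rho_-}|\le C\rho^{-1/2}|F_{\rho_-}| .$$

The set $F$ has at most $|F_{\rho_-}|/h^d$ elements. So there are $e^{o(u)}$ possible sets $F$ with $|F_{\rho_-}|\le u$. Since $F_{\rho_-}$ contains no point of $\mathcal Y$, a union bound gives $P(|F_{\rho_-}|>u)\le e^{-u/2}$ for large $u$.

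Take $u=w\log m$. By a second union bound, the probability that one of the possible shells with $|F_{\rho_-}|\le u$ contains $w/2$ points is at most
$$e^{o(u)}\,(C\rho^{-1/2}\log m)^{w/2}\le m^{-cw}.\qquad\blacksquare$$

Wild cells are Delaunay cells of $Z$, so $J_m-J'\le C|Z|^p$ by Lemma 2.1. Hence, for fixed $\varepsilon>0$ and $\sqrt m\le t\le m^p$,
$$P(J_m-J'\ge\varepsilon t)\le\exp(-c_\varepsilon t^{1/p}\log m).\tag{13}$$

## Appendix 4: Proofs of the Tail Theorems

### Proof of Theorem 3.1

The order of the variance was found in Appendix 3. Since $J'\le J_m$ and $\mathbf EJ_m-\mathbf EJ'\to0$, for large $m$ we have
$$P(J'-\mathbf EJ'\ge t+1)\le e^{-I_m(t)}\le P\bigl(J'-\mathbf EJ'\ge(1-\varepsilon)t\bigr)+P(J_m-J'\ge\varepsilon t).\tag{14}$$

If $t\ll t_m^*$, then $t^2/m\ll t^{1/p}\log m$. So (11), (13) and (14) prove (i). In the range of (ii), the bounds (12), (13) and (14) give $I_m(t)\ge ct^{1/p}\log t$.

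For the converse in (ii), choose the least $k$ with $(1-\varepsilon)k^p/p!\ge(1+\varepsilon)t$. Dilate the sets of Lemma A.2 by the factor $(k/\log k)^{1/d}$. The dilated cube has volume $O(k/\log k)=o(m)$, so we can place it inside $W_m$.

With probability $k^{-(\kappa+o(1))k}$, this cube contains one point in each dilated $E_i$ and no other point. It then contributes at least $(1+\varepsilon)t$ cells to $J_m$.

Now count the tame cells in those tiles whose $3^d$ surrounding tiles miss the cube. This count is independent of the event just described. Its mean is $\mathbf EJ_m-o(t)$, and its variance is $O(mB^2)=o(t^2)$. So it exceeds $\mathbf EJ_m-\varepsilon t$ with probability tending to 1. Letting $\varepsilon\to0$ gives
$$I_m(t)\le(1+o(1))\,\frac\kappa p\,(p!\,t)^{1/p}\log t.\tag{15}$$
This completes the proof of (ii). $\blacksquare$

### Proof of Theorem 3.2

For $d=3$ and $d=5$, the right side of (15) is the stated rate. It remains to prove the matching lower bound on $I_m(t)$.

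Put $n=\lceil C_0t^{1/p}\rceil$ and $R^d=n\log^2n$, where $C_0$ is a large constant. Each of the following events has probability at most the square of the lower bound on $e^{-I_m(t)}$ given by (15), for large $m$:

- $J'-\mathbf EJ'\ge\varepsilon t$, by (12) and $t\gg t_m^*$;
- $|Z|>n$, by Lemma A.3 and the choice of $C_0$;
- some counted cell has circumradius larger than $R/2$, which has probability at most $Cme^{-cR^d}$.

Outside these events, $J_m-\mathbf EJ_m\ge t$ forces at least $(1-\varepsilon)t$ wild cells. By Lemma 2.1, $Z$ then has at least $(1-2\varepsilon)t$ Delaunay $p$-sets of diameter at most $R$. Moreover, $Z$ lies in $[-2m,2m]^d$, whose volume is at most a fixed power of $n$.

Apply Theorem 4.3 with $M=1$ and $\theta=(1-3\varepsilon)p!/C_0^p$. It bounds the remaining probability by
$$\exp\Bigl(-(1-o(1))\,\frac\kappa p\,\bigl((1-3\varepsilon)\,p!\,t\bigr)^{1/p}\log t\Bigr).$$
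Letting $\varepsilon\to0$ finishes the proof. $\blacksquare$

### Proof of Theorem 3.3

Dilate the sample by $m^{1/d}$. It then satisfies the hypotheses of Theorem 4.3 with $n=m$, with $M$ the supremum of the density, and with $R^d=O(m)$. By Lemma 2.1, the event in question yields $(\theta-o(1))m^p/p!$ Delaunay $p$-sets. Theorem 4.3, applied with parameters increasing to $\theta$, gives the upper bound on the probability.

For the lower bound, choose the least $k$ with $(1-\varepsilon)k^p/p!\ge\theta m^p/p!$. For small $\varepsilon$ and large $m$ we have $k\le m$. Shrink the cube of Lemma A.2 by a constant factor, and place it in the ball where the density is bounded below, so that it has probability at most $1/2$.

The probability that each $E_i$ receives one point, and that all other points avoid the cube, is at least
$$\frac{m!}{(m-k)!}\,\bigl(k^{-1-\kappa-o(1)}\bigr)^k\,2^{-m}=m^{-(\kappa+o(1))k}.$$
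On this event $J(\mathcal Y_m)\ge\theta m^p/p!$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$
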